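# How Many Voters Does Borda Count Waste?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more voters Borda count needs than the optimal rule in order to select $k$ alternatives from rankings drawn from the Mallows model. For a shortlist that should contain the best alternative, a factor of $4/3$ suffices when the electorate and the list are large. For recovering the top $k$ alternatives with high confidence, with or without their order, a factor of $2$ suffices. Both bounds hold for every number of alternatives and every noise level, and neither constant can be lowered. The first loss is avoidable: a geometric scoring rule is asymptotically optimal, and so is a second round of Borda count against its own shortlist. No positional scoring rule avoids the second.

## 1 Introduction

A laboratory can afford to test $k$ out of $m$ proposed designs, and asks $n$ people to rank them. Procaccia, Reddi and Shah [14] studied how it should use these rankings when they are noisy copies of a true order. The optimal selection is $\mathcal{NP}$-hard to compute. When the noise is high enough, however, it consists of $k$ alternatives with the highest Borda scores.

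That guarantee fixes $m$ and $n$ and lets the noise grow, so in the limit no rule does better than a random guess. A laboratory that faces noisy voters would recruit more of them, until the vote is informative. It would then want to know: *how many extra voters does it take for Borda count to match the optimal rule?*

### 1.1 Our model and results

We use the noisy orders (Mallows) model with parameter $\gamma\in(0,1)$ and the three objectives of [14]. Our benchmark is the best of all rules, including those that know $\gamma$ and have unlimited time.

Objective 1 is to include the best alternative. We determine the optimal success probability as $n,k\to\infty$, uniformly in $m$ and $\gamma$. Borda count reaches it with $4n/3$ voters, and it needs that many when $\gamma\to1$ and $m(1-\gamma)\to\infty$. Thus high noise, which makes Borda count optimal for fixed $m$ and $n$, gives its worst case when alternatives are numerous. Two simple rules need no extra voters. One awards $\gamma^{x-1}$ points to position $x$. The other rescores all alternatives against the Borda shortlist, and does not use $\gamma$.

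Objectives 2 and 3 are to identify the top $k$ alternatives, as a set and as a tuple. Here we show that for every $m$, $k$ and $\gamma$, Borda count with $2n$ voters beats the optimal rule with $n$ voters once $n$ is large. The factor $2$ is tight, and every positional scoring rule can lose a factor of $3/2$. The main step is a comparison, valid for all parameters, between a geometric random variable and the distance that separates two consecutive alternatives in a random vote.

### 1.2 Related work

Young [17] connected Borda count with high noise for $k=1$, and [14] extended the connection to sets. Caragiannis, Procaccia and Shah [5] showed that a logarithmic number of votes in $m$ lets rules based on pairwise majorities recover the true ranking, and gave a polynomial bound for Borda count. Average positions were also analyzed by Braverman and Mossel [3] and by Collas and Irurozki [8]. Sima, Rana and Milenkovic [16] proved that a logarithmic number of votes suffices for Borda count when $\gamma$ is fixed. Our bounds add the sharp ratio to the optimum, uniformly in $\gamma$.

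The closest work is by Garg, Gelauff, Sakshuwong and Goel [9]. They express the error exponent of a scoring rule through a moment generating function, as we do in Section 4, and compare approval rules numerically under the Mallows model. We bound this function for Borda count on all instances and compare it with unrestricted rules. For independent pairwise comparisons, a different model, see [15, 6].

Measuring a simple procedure by a ratio of sample sizes is classical [7, 11], and our statements resemble the auction theorem of Bulow and Klemperer [4]. The constant $3/4$ is the squared correlation between uniform and exponential scores, familiar from rank tests [10]. Geometric scoring rules were characterized axiomatically by Kondratev, Ianovski and Nesterov [12].

## 2 The Model

The set of alternatives is $[m]=\{1,\dots,m\}$, and $\sigma(a)$ is the position of $a$ in the ranking $\sigma$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

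### 2.1 Noisy orders and voting rules

The true ranking $\sigma^*$ is uniformly random. Given $\sigma^*$, the votes $\sigma_1,\dots,\sigma_n$ are independent, and a vote $\sigma$ has probability proportional to $\gamma^{d_K(\sigma,\sigma^*)}$, where $d_K$ is the Kendall tau distance. We write
$$\gamma=e^{-\epsilon},\qquad p=1-q=\frac1{1+\gamma},\qquad \lambda=\epsilon\sqrt{n/3},\qquad \varphi(x)=\min(x,x^2).$$

Let $n_{ab}$ be the number of votes that rank $a$ above $b$. A *scoring rule* awards $s(x)$ points to position $x$, where $s$ is nonincreasing and nonconstant, and selects the $k$ alternatives with the most points. Ties are broken uniformly at random. *Borda count* has $s(x)=m-x$, so its score is $\mathrm{sc}(a)=\sum_{b\ne a}n_{ab}$. The *geometric rule* has $s(x)=\gamma^{x-1}$.

For a given objective, $\mathrm{Borda}(n)$, $\mathrm{Geo}(n)$ and $\mathrm{OPT}(n)$ are the success probabilities of these two rules and of the optimal rule. Randomly relabeling the alternatives makes any rule neutral without changing its success probability. We therefore consider only neutral rules, and compute with $\sigma^*$ equal to the identity.

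### 2.2 Properties of noisy orders

The first three facts below are standard [13, 2].

**(F1)** The relative order of a block of consecutive alternatives follows the Mallows model with the same $\gamma$, independently of the positions of all other alternatives. The position $Y=\sigma(1)$ satisfies $\Pr[Y=x]\propto\gamma^x$. The model is invariant under reversing both alternatives and positions.

**(F2)** $\Pr[|\sigma(a)-a|\ge t]\le2\gamma^t$ for all $t>0$.

**(F3)** For $d\ge1$, $\Pr[\sigma(a)<\sigma(a+d)]=\frac{d+1}{1-\gamma^{d+1}}-\frac d{1-\gamma^d}$.

By (F3), $\mathbb E[n_{ab}-n_{ba}]=n\,g(b-a)$, where $g$ is odd and, for $d\geq1$,
$$g(d)=\int_d^{d+1}\psi(\epsilon x)\,dx,\qquad \psi(t)=\frac{\sinh t-t}{\cosh t-1}.$$
The function $\psi$ increases from $0$ to $1$, has a bounded derivative, and equals $t/3+O(t^3)$. Hence $g$ is increasing and $C\epsilon$-Lipschitz, and for $d\ge1$,
$$g(d)\ge c\min(\epsilon d,1),\qquad g(d)=\epsilon d/3+O(\epsilon+\epsilon^3d^3).\tag{1}$$
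Since $\mathbb E\,\sigma(a)=\frac12\big(m+1-\sum_bg(b-a)\big)$, we also have
$$\mathbb E[\sigma(i+1)-\sigma(i)]=\tfrac12\big(g(i)+g(m-i)\big)\in[\,c\min(\epsilon m,1),\,1\,].\tag{2}$$

**(F4)** For $l\le4$ distinct alternatives in $[J]$, the joint law of their positions is pointwise within a factor $e^{O(\epsilon J)}$ of the law of $l$ independent copies of $Y$ conditioned to be distinct.

To see this, move these alternatives to the top of the true ranking. This takes at most $lJ$ adjacent swaps, each of which changes the probability of a vote by a factor $\gamma^{\pm1}$. The top $l$ alternatives occupy distinct positions $x_1,\dots,x_l$ with probability proportional to $\gamma^{\sum_i x_i+\mathrm{inv}(x)}$, where the number of inversions $\mathrm{inv}(x)$ is at most $6$.

**Lemma 2.1** *For $a<b$,*
$$\Pr[\mathrm{sc}(b)\ge\mathrm{sc}(a)]\le e^{-cn\varphi(\epsilon(b-a))}\le Ce^{-c\lambda(b-a)}.$$

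**Proof** Let $d=b-a$, $w=\min(m,1/\epsilon)$ and $X=(\sigma(b)-\sigma(a))/w$. By (2), $\mathbb EX\ge c\epsilon d$. The variable $X-d/w$ has exponential tails with absolute constants, by (F2) if $w=1/\epsilon$ and trivially if $w=m$. Thus $\log\mathbb Ee^{-tX}\le-ct\epsilon d+Ct^2$ for $0\le t\le c$. Apply Chernoff's bound with $t$ a small multiple of $\min(\epsilon d,1)$. The second inequality follows from $n\varphi(\epsilon d)\ge\varphi(\lambda d)\ge\lambda d-1$. ■

Let $\sigma^{(j)}$ be the identity with alternative $1$ moved down $j$ places. The log-likelihood ratio of $\sigma^{(j)}$ against the identity is
$$\Lambda_j=\epsilon\sum_{v=1}^n(2H_v-j),$$
where $H_v$ counts the alternatives among $2,\dots,j+1$ that vote $v$ ranks above $1$. The Kullback–Leibler divergence between the two distributions of the data, in either direction, and their total variation distance therefore satisfy
$$\mathrm{KL}=n\epsilon\sum_{d=1}^jg(d)\le Cn\varphi(\epsilon j),\qquad \mathrm{TV}\le C\lambda j.\tag{3}$$
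The second bound follows from Pinsker's inequality.

## 3 Shortlisting the Top Alternative

**Objective 1** *Given $k<m$, select $k$ alternatives that include the best one.*

Let $\Phi$ be the standard normal distribution function. Define an increasing function $\Psi$, which depends on $m$ and $k$, by
$$\Psi(t)=\Phi(z),\quad\text{where}\quad\int_0^m\Phi(z-tx)\,dx=k.$$
For a random variable $X$ with an independent copy $X'$, define its *efficiency*
$$\eta(X)=\frac34\cdot\frac{(\mathbb E|X-X'|)^2}{\operatorname{Var}X}.$$
We always have $\eta(X)\le1$. Indeed, $\mathbb E|X-X'|=2\operatorname{Cov}(X,V)$, where $V=\mathbb E[\operatorname{sign}(X-X')\mid X]$ has variance at most $1/3$.

Let $\eta_\beta$ be the efficiency of the density proportional to $e^{-x}$ on $[0,\beta]$. It tends to $1$ as $\beta\to0$ and to $3/4$ as $\beta\to\infty$. Moreover $\eta_\beta\ge3/4$, because $|X-X'|$ has a log-concave density, and so its second moment is at most twice its squared mean [1].

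**Theorem 3.1** *As $\min(n,k)\to\infty$, uniformly over $m>k$ and $\gamma\in(0,1)$,*
$$\mathrm{OPT}(n)=\Psi(\lambda)+o(1),\qquad\mathrm{Geo}(n)=\Psi(\lambda)+o(1),\qquad\mathrm{Borda}(n)=\Psi(\lambda\sqrt{\eta_{\epsilon m}})+o(1).$$
*In particular $\mathrm{Borda}(\lceil4n/3\rceil)\ge\mathrm{OPT}(n)-o(1)$, and $4/3$ cannot be replaced by a smaller constant.*

The experiment in [14] with $m=10$ and $p=0.55$ has $\epsilon m\approx2$, and $\eta_2\approx0.94$. Although that instance is small, this value is consistent with the near-optimality observed there.

**Proof of Theorem 3.1** It suffices to consider sequences of instances along which $\lambda k\to\kappa\in[0,\infty]$ and $m/k\to M\in[1,\infty]$. Put
$$I_\kappa(z)=\int_0^M\Phi(z-\kappa u)\,du,\qquad z_\kappa=\sup\{z:I_\kappa(z)<1\}\in[-\infty,\infty],$$
with $I_\infty=0$. The function $I_\kappa$ is identically $0$, identically $\infty$, or continuous and strictly increasing. The integrals defining $\Psi(\lambda)$, divided by $k$, converge to it, so $\Psi(\lambda)\to\Phi(z_\kappa)$. We use two claims.

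**Claim 3.2** $\limsup\mathrm{OPT}(n)\le\Phi(z_\kappa)$.

**Proof** We may assume $\kappa<\infty$. Let $\pi_a$ be the probability that the optimal rule selects $a$, and suppose that $\pi_1\ge\Phi(z)$ along a subsequence. Fix $u\in(0,M)$, and let $j=\lfloor uk\rfloor$ and $x=\kappa u$.

Since $\epsilon j\to0$, (F1) shows that $H_v/j$ tends to a uniform variable on $[0,1]$. Thus $\operatorname{Var}\Lambda_j\to x^2$, while $\mathbb E\Lambda_j\to-x^2/2$ by (1) and (3). The summands of $\Lambda_j$ are bounded by $\epsilon j$, so $\Lambda_j$ converges in law to $N(-x^2/2,x^2)$.

By neutrality, $\pi_{j+1}=\mathbb E[e^{\Lambda_j}\mathbf 1\{1\text{ is selected}\}]$. Among events of a given probability, this expectation is smallest for the event on which $\Lambda_j$ is lowest. Hence $\liminf\pi_{j+1}\ge\Phi(z-\kappa u)$. Since $\sum_a\pi_a=k$, Fatou's lemma gives $I_\kappa(z)\le1$, and so $z\le z_\kappa$. ■(Claim 3.2)

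**Claim 3.3** *Suppose that $\epsilon\to0$. Normalize a scoring rule so that $s(Y)$ has mean $0$ and variance $1$, and suppose that $\mathbb Es(Y)^4$ stays bounded and $\eta(s(Y))\to\eta$. Then its success probability tends to $\Phi(z_{\kappa\sqrt\eta})$.*

**Proof** Constants here may depend on the fourth moment bound, which also gives $\eta>0$ by Hölder's inequality. Let $Z_a=n^{-1/2}\sum_vs(\sigma_v(a))$. By (F1),
$$\mathbb E[s(\sigma(a))-s(\sigma(a+1))]=\tanh(\epsilon/2)\,\mathbb E|s(\sigma(a))-s(\sigma(a+1))|.$$
The largest atom of $Y$ tends to $0$. So (F4) yields, uniformly for $a\le1/\epsilon$,
$$\mathbb EZ_a=-(1+o(1))\,e^{O(\epsilon a)}\sqrt\eta\,\lambda(a-1),\qquad\mathbb Es(\sigma(a))^4\le C.\tag{4}$$

We first bound the number of weak alternatives with high scores. Let $\kappa>0$, and fix $t,U>0$ with $\kappa U\ge Ct$. We claim that
$$\limsup\frac1k\sum_{a>Uk}\Pr[Z_a\ge-t]\le\frac C{\kappa^2U}.\tag{5}$$
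The moment bound gives $\Pr[s(Y)\le-c]\ge c$. Hence $s(y)\le-c$ for all positions $y>y_0$, where $y_0=C/\epsilon$. We split the sum into three ranges.

- For $a\le1/\epsilon$, Chebyshev's inequality and (4) bound each term by $C/(\lambda a)^2$.
- For $1/\epsilon<a\le y_0+2\epsilon^{-1}\log n$, each term is at most $\Pr[Z_{\lfloor1/\epsilon\rfloor}\ge-t]\le C/n$. Here we use that $\sigma(a)$ is stochastically increasing in $a$, by (F1).
- For larger $a$ and large $n$, the event requires a vote with $\sigma_v(a)\le y_0$. By (F2) its probability is at most $2n\gamma^{a-y_0}$.

The last two ranges contribute $O(\log n/(\epsilon n))=o(1/\lambda)=o(k)$, which proves (5).

If $\kappa=\infty$, take $U=1/2$. With probability tending to $1$, fewer than $k$ alternatives have $Z_a\ge-t$. As $\Pr[Z_1<-t]\le t^{-2}$ and $t$ is arbitrary, the success probability tends to $1$.

If $\kappa<\infty$, then $\epsilon Uk\to0$ for each fixed $U$. By (F4), uniformly over distinct $a,b\le Uk$, the variables $s(\sigma(a))$ and $s(\sigma(b))$ have variances tending to $1$ and covariance tending to $0$. By Lyapunov's central limit theorem, $Z_a$ and $Z_b$ are asymptotically independent normals with unit variance and the means in (4). A second moment calculation, followed by letting $U\to\infty$, gives
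$$\tfrac1k\,|\{a:Z_a\ge-z\}|\to I_{\kappa\sqrt\eta}(z)\quad\text{in probability}.\tag{6}$$
For $\kappa>0$ the passage $U\to\infty$ uses (5). For $\kappa=0$ no tail bound is needed, since either $M<\infty$ or the limit is infinite.

Up to events of vanishing probability, $Z_1\ge-z$ therefore implies selection when $z<z_{\kappa\sqrt\eta}$, and $Z_1<-z$ excludes it when $z>z_{\kappa\sqrt\eta}$. The claim follows because $Z_1$ is asymptotically standard normal. ■(Claim 3.3)

Pass to a subsequence along which $k(1-\gamma)$ is bounded or tends to infinity. If it is bounded, then $\epsilon\to0$, and we may assume that $\epsilon m$ converges in $[0,\infty]$. The variable $Y/\min(m,1/\epsilon)$ converges with all moments to a uniform, truncated exponential or exponential variable. So Claim 3.3 applies to Borda count with $\eta=\lim\eta_{\epsilon m}$. The geometric points are an affine function of
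$$V(x)=\frac{\gamma^{x-1}-\gamma^m}{1-\gamma^m}=\Pr[Y\ge x].$$
The variable $V(Y)$ tends to a uniform variable on $[0,1]$, whose efficiency is $1$. So the geometric rule meets the bound of Claim 3.2.

If $k(1-\gamma)\to\infty$, then $\kappa=\infty$, and we must show that both rules succeed with probability tending to $1$. By Lemma 2.1, the expected number of other alternatives that tie or beat $1$ under Borda count is at most $C/\lambda=o(k)$. Under the geometric rule a vote distributes fewer than $1/(1-\gamma)$ points, so failure requires alternative $1$ to average at most $1/(k(1-\gamma))$ points. By Jensen's inequality its average position $\bar Y$ then satisfies $\epsilon(\bar Y-1)\ge\log(k(1-\gamma))$. The left side has mean at most $1$, so Markov's inequality finishes this case.

The factor $4/3$ suffices because $\eta_\beta\ge3/4$. To see that it is needed, take $k=n$, $m=n^2$ and $\epsilon=\sqrt3\,n^{-3/2}$. Then $\mathrm{OPT}(n)\to\Phi(z_1)$. The success probability of Borda count with $\lceil rn\rceil$ voters tends to $\Phi(z_{\sqrt{3r/4}})$, which is smaller if $r<4/3$. ■

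Claim 3.3 also covers approval voting. If the best alternative is approved with probability tending to $\alpha\in(0,1)$, the efficiency is $3\alpha(1-\alpha)$. Thus when $\epsilon m\to\infty$, approval ballots with $\alpha=1/2$ are as good as Borda count on complete rankings.

The geometric rule requires knowing $\gamma$, but the members of the Borda shortlist can serve as a yardstick in its place. In the *rescoring method*, we compute the Borda shortlist $S$ and give every $a\in[m]$ the new score $\sum_{b\in S\setminus\{a\}}(n_{ab}-n_{ba})$. We select the top $k$ alternatives under this score, breaking ties by Borda score and then at random.

**Theorem 3.4** *As $\min(n,k)\to\infty$, uniformly over $m>k$ and $\gamma\in(0,1)$, the rescoring method succeeds with probability $\mathrm{OPT}(n)-o(1)$.*

**Proof** Take a sequence as before. Suppose first that $\kappa=0$, so that $\mathrm{OPT}(n)\to1/M$. If $M=\infty$ there is nothing to prove. If $M<\infty$, then by (3) every neutral rule succeeds with probability $k/m+o(1)$. So assume $\kappa>0$, and let constants depend on $\kappa$. Put
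$$W_{ab}=\frac{n_{ab}-n_{ba}}{\sqrt n},\qquad F_a=\frac1k\sum_{b\in S}W_{ab},\qquad\nu_a=\frac1k\sum_{b\in S}|W_{ab}-\mathbb EW_{ab}|,$$
with $W_{aa}=0$. The method ranks by $F_a$.

*Step 1: $S$ has few weak members.* If $b>4k$ lies in $S$, it ties or beats more than $k$ alternatives of $[2k]$. Lemma 2.1 and Markov's inequality give $\Pr[b\in S]\le Ce^{-c\lambda b}$. Hence for integers $U\ge4$,
$$\frac1k\sum_{b>Uk}\Pr[b\in S]^{1/8}\le Ce^{-cU}.\tag{7}$$
The variables $W_{ab}-\mathbb EW_{ab}$ have bounded eighth moments. By the Minkowski and Cauchy–Schwarz inequalities, $\mathbb E\nu_a^4\le C$ for all $a$.

*Step 2: few weak alternatives finish above $1$.* Let $J\ge k/2$ be an integer, and let $\mathcal E$ be the event $|S\cap[J]|\ge k/8$. For $a>J$, the difference
$$\mathbb E[W_{1b}-W_{ab}]=\sqrt n\,\big(g(b-1)-g(b-a)\big)$$
is nonnegative for all $b$, and at least $c\min(\lambda a,\sqrt n)$ for $b\le a$. On $\mathcal E$, therefore,
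$$F_1-F_a\ge c\min(\lambda a,\sqrt n)-\nu_1-\nu_a.$$
The probability that $\mathcal E$ holds and $a$ finishes above $1$ is thus at most $C(\lambda a)^{-4}+Cn^{-2}$.

By our tie-breaking rule, $a$ can finish above $1$ only if some vote ranks it above $1$. By (F2), this has probability at most $4n\gamma^{(a-1)/2}$. Use the first bound for $a\le1+8\epsilon^{-1}\log n$ and the second for larger $a$. We obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot|\{a>J:a\text{ finishes above }1\}|\big]\le C\lambda^{-4}J^{-3}+o(k).\tag{8}$$

If $\kappa=\infty$, take $J=\lceil k/2\rceil$. An alternative $b\le k/4$ is missing from $S$ only if at least $3k/4$ weaker ones tie or beat it. By Lemma 2.1 this has probability $O(1/(\lambda k))$. So $\Pr[\mathcal E]\to1$, and (8) proves the theorem. From now on $\kappa<\infty$ and $J=\min(m,Uk)$, for a large fixed integer $U$. By (7), $\Pr[\mathcal E]\ge1-Ce^{-cU}$.

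*Step 3: on $[J]$, margins are close to differences of geometric scores.* Let $Z_a$ be the normalized geometric scores from Claim 3.3. For $a,b\le J$ define
$$R_{ab}=W_{ab}-\frac{Z_a-Z_b}{\sqrt3},\qquad\xi_a=\frac1k\sum_{b\in S\cap[J]}R_{ab}.$$
By (1) and (4), $\mathbb ER_{ab}=o(1)$ uniformly. By (F4), any four of the variables $V_a=V(\sigma(a))$, $a\le J$, tend to independent uniform variables. One vote contributes the bounded quantity
$$\operatorname{sign}(V_a-V_b)-(2+o(1))(V_a-V_b)$$
to $\sqrt nR_{ab}$. In the limit, this quantity has conditional mean zero given either argument. Hence entries of $R$ for different unordered pairs have covariance $o(1)$.

Expanding over the independent votes gives $\mathbb E[R_{ab}R_{a'b}R_{a'b'}R_{ab'}]=o(1)$ uniformly over distinct indices. The remaining $O(J^3)$ choices of indices give bounded terms. Thus $\mathbb E\operatorname{tr}\big((RR^\top)^2\big)=o(k^4)$, and
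$$\mathbb E\sum_{a\le J}\xi_a^2\le\tfrac1k\,\mathbb E\|R\|_{\rm op}^2=o(k).\tag{9}$$
This holds however $S$ depends on the votes.

We also need to control $\xi_1$ itself. The definition of $\xi$ is symmetric in the labels in $[J]$. So for $j<J$, the law of $\xi_{j+1}$ under the identity is the law of $\xi_1$ under $\sigma^{(j)}$. Average over $j<\delta k$ for a small $\delta>0$, and use (3) and (9). For each $t>0$ this gives $\Pr[|\xi_1|>t]\le C\delta+o(1)$. Hence $\xi_1\to0$ in probability.

*Step 4: conclusion.* For $a\le J$, up to a term that does not depend on $a$,
$$F_a=\frac{Z_a}{\sqrt3}+\xi_a+\zeta_a,\qquad\text{where}\quad\zeta_a=\frac1k\sum_{b\in S\setminus[J]}\Big(W_{ab}-\mathbb EW_{1b}-\frac{Z_a}{\sqrt3}\Big).$$
Each expression in parentheses has $L^2$ norm at most $CU$, by (4) and the Lipschitz property of $g$. By (7), $\mathbb E|\zeta_a|\le CUe^{-cU}$.

Fix $z<z_\kappa$ and $\delta>0$ with $I_\kappa(z)<1-2\delta$. Call $a\le J$ *accurate* if $\sqrt3\,|\xi_a+\zeta_a|\le\delta$. If $U$ is large enough, the bounds above and (6) show that all of the following hold with probability at least $1-\delta-o(1)$:

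- alternative $1$ is accurate, and at most $\delta k$ members of $[J]$ are not;
- at most $\delta k$ alternatives outside $[J]$ finish above $1$;
- fewer than $(1-2\delta)k$ alternatives have $Z_a\ge-z$.

If in addition $Z_1\ge-z+2\delta$, every accurate alternative that finishes above $1$ has $Z_a\ge-z$, and so $1$ is selected. The success probability is thus at least $\Phi(z-2\delta)-\delta-o(1)$. Let $\delta\to0$ and then $z\uparrow z_\kappa$. ■

For short lists or small electorates we obtain a constant factor, though not a sharp one.

**Proposition 3.5** *There is an absolute integer $C$ such that $\mathrm{Borda}(Cn)\ge\mathrm{OPT}(n)$ whenever $m\ge2k$ and $\mathrm{OPT}(n)\ge7/8$.*

**Proof** Let $\delta=1-\mathrm{OPT}(n)$. The optimal rule selects some alternative $j+1\le2k$ with probability at most $1/2$. So it omits $1$ with probability $\delta$ under the identity, and at least $1/2$ under $\sigma^{(j)}$. By (3),
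$$Cn\varphi(\epsilon k)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac16\log(1/\delta).$$
Borda count with $N$ voters fails only if at least $k/2$ alternatives $1+d$ with $d>k/2$ tie or beat $1$. For these $d$ we have $\varphi(\epsilon d)\ge d\varphi(\epsilon k)/(2k)$. Put $y=cN\varphi(\epsilon k)$, which is at least $4\log(1/\delta)$ when $N/n$ is a large constant. By Lemma 2.1, the failure probability is at most $\frac2k\sum_{d>k/2}e^{-yd/k}\le4e^{-y/2}\le\delta$. ■

## 4 Recovering the Top Subset

**Objective 2** *Given $k<m$, output the set of the $k$ best alternatives.*

For $k=1$ this is the same as Objective 1. A rule must now separate two neighbors in the true ranking, and Borda count loses more.

**Theorem 4.1** *Under Objective 2:*

*(a) For every $m$, $k$ and $\gamma$, $\mathrm{Borda}(2n)>\mathrm{OPT}(n)$ for all sufficiently large $n$.*

*(b) For every $\alpha>0$ there are $n_0$ and $\delta_0>0$, independent of $m$, $k$ and $\gamma$, such that $\mathrm{Borda}(\lceil(2+\alpha)n\rceil)\ge\mathrm{OPT}(n)$ whenever $n\ge n_0$ and $\mathrm{OPT}(n)\ge1-\delta_0$.*

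Let $\rho=2\sqrt{pq}$ and $\theta=\log(1/\rho)=\log\cosh(\epsilon/2)$. Chernoff's bound for the probability that a majority of $n$ voters misorders two neighbors is $\rho^n$. We first show that Borda count satisfies the same bound with twice the voters.

**Theorem 4.2** *For every $m$ and $\gamma$ there is $\rho_0<\sqrt\rho$ such that, for all $n$ and all $i<m$,*
$$\Pr[\mathrm{sc}(i+1)\ge\mathrm{sc}(i)]\le\rho_0^{\,n}.$$

In particular, Borda count recovers the whole true ranking with probability at least $1-(m-1)\rho^{n/2}$.

**Proof of Theorem 4.2** Let $\Delta=|\sigma(i+1)-\sigma(i)|$ and $\mu=\mathbb E\Delta$. By (F1), the sign of $\sigma(i+1)-\sigma(i)$ is independent of the unordered pair of positions, and is positive with probability $p$. So Borda count orders the pair by a weighted majority vote, with random weights distributed as $\Delta$. We must show that these weights do not vary too much. For $h\ge1$ let
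$$T(h)=\mathbb E(\Delta-h+1)_+.$$

**Claim 4.3** *The ratio $T(h+2)/T(h)$ is nonincreasing for $1\le h\le m-1$.*

**Proof** Let $Q=\{\sigma(1),\dots,\sigma(i)\}$. This is a random $i$-subset of $[m]$ with probability proportional to $\prod_{j\in Q}\gamma^j$. For $1\le x<y\le m$, put $r_1=|[x]\setminus Q|$ and $r_2=|Q\cap[y,m]|$. Applying (F1) to the blocks $[i]$ and $[m]\setminus[i]$ gives
$$\Pr[\sigma(i+1)\le x,\ \sigma(i)\ge y\mid Q]=\frac{1-\gamma^{r_1}}{1-\gamma^{m-i}}\cdot\frac{1-\gamma^{r_2}}{1-\gamma^i}.$$
Given $r_1$ and $r_2$, the sets $Q\cap[x]$ and $Q\cap[y,m]$ are independent. Taking ratios of Gaussian binomial coefficients, we get
$$\Pr[x\notin Q,\ y\in Q\mid r_1,r_2]=\frac{1-\gamma^{r_1}}{1-\gamma^x}\cdot\frac{1-\gamma^{r_2}}{1-\gamma^{m+1-y}}.$$
It follows that $\Pr[\sigma(i+1)\le x,\ \sigma(i)\ge y]$ is proportional, as a function of $(x,y)$, to
$$f(x,y)=(1-\gamma^x)(1-\gamma^{m+1-y})\Pr[x\notin Q,\ y\in Q]>0.$$
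Set $f=0$ when $x=0$ or $y=m+1$. The quantity $(\Delta-h+1)_+$ counts the intervals $[x,x+h]$ contained in the interval spanned by the two positions. So $T(h)$ is proportional to $\sum_xf(x,x+h)$.

Define $f^+(x,y)=f(x,y+1)/f(x,y)$ and $f^-(x,y)=f(x-1,y)/f(x,y)$. We show that, whenever $f$ is positive at both arguments,
$$f^+(x',y+1)\le f^+(x,y),\qquad f^-(x-1,y')\le f^-(x,y).\tag{10}$$
By the reversal symmetry in (F1), it suffices to prove the first inequality for every $i$. It is trivial if $y+1=m$. Otherwise write
$$f^+(x,y)=\frac{1-\gamma^{m-y}}{1-\gamma^{m+1-y}}\cdot\frac{\gamma+\gamma v}{1+\gamma v},\qquad v=\frac{e_{i-2}}{e_{i-1}}\Big(\gamma^{j-y}:j\in[m]\setminus\{x,y,y+1\}\Big).$$
Here $e_l$ is the elementary symmetric polynomial of degree $l$. We read $v=0$ if $i=1$, and $v=\infty$ if $i=m-1$.

The first factor decreases with $y$, and the second increases with $v$. By Newton's inequality $e_{l-1}e_{l+1}\le e_l^2$, the ratio $e_{i-2}/e_{i-1}$ is nonincreasing in each variable. For both $(x,y)$ and $(x',y+1)$, the variables are the numbers $\gamma^{j-y}$ with $j\in\{0,\dots,m\}\setminus\{y,y+1\}$, after two further indices are deleted. The deleted indices are $0,x$ in the first case and $x'-1,m$ in the second. As $0\le x'-1$ and $x\le m$, the sorted variables are termwise at least as large in the second case. So $v$ does not increase, and (10) follows.

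Now let $h\le m-2$. Draw $X$ with probabilities proportional to $f(x,x+h)$, and $X'$ with probabilities proportional to $f(x,x+h+1)$. The likelihood ratio of $X'$ to $X$ is proportional to $f^+(x,x+h)$, which is nonincreasing in $x$ by (10). That of $X'+1$ to $X$ is proportional to $f^-(x,x+h)$, which is nondecreasing. Under the quantile coupling, therefore, $X'\le X\le X'+1$.

Let $K(x,y)=f(x-1,y+1)/f(x,y)$. By (10), $K(x,y+1)\le K(x,y)$ and $K(x-1,y)\le K(x,y)$ wherever these are defined. Consequently
$$\frac{T(h+3)}{T(h+1)}=\mathbb EK(X',X'+h+1)\le\mathbb EK(X,X+h)=\frac{T(h+2)}{T(h)}.$$
■(Claim 4.3)

**Claim 4.4** *Let $r=(\mu-1)/(\mu+1)$, and let $\Delta^*$ equal $2j+1$ with probability $(1-r)r^j$, for $j\ge0$. Then $\mathbb E\,\omega(\Delta)\le\mathbb E\,\omega(\Delta^*)$ for every convex function $\omega$.*

**Proof** We may assume $\mu>1$. We have $T(1)=\mu$ and $T(2)=\mu-1$. Let $r'=T(4)/T(2)$. Claim 4.3 and the convexity of $T$ give
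$$r'\mu\le T(3)\le\tfrac12\big(T(2)+T(4)\big)=\tfrac12(\mu-1)(1+r'),$$
so $r'\le r$. By Claim 4.3 again, for every $j\ge0$,
$$\mathbb E(\Delta-2j-1)_+=T(2j+2)\le(\mu-1)r^j=\mathbb E(\Delta^*-2j-1)_+,$$
with equality at $j=0$. Let $\bar\omega\ge\omega$ interpolate $\omega$ linearly between the positive odd integers. It is an affine function plus a nonnegative combination of the functions $(x-2j-1)_+$. Thus $\mathbb E\,\omega(\Delta)\le\mathbb E\,\bar\omega(\Delta)\le\mathbb E\,\bar\omega(\Delta^*)=\mathbb E\,\omega(\Delta^*)$. ■(Claim 4.4)

Let $\tau=\tanh(\epsilon/4)=(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$, so that $\tau^2=(1-\rho)/(1+\rho)$. Choose $t>0$ with $\mu\tanh t=\tau$. Summing a geometric series gives $\mathbb Ee^{\pm t\Delta^*}=1/(\cosh t\mp\mu\sinh t)$. By Claim 4.4,
$$\mathbb Ee^{-t(\sigma(i+1)-\sigma(i))}=\mathbb E[pe^{-t\Delta}+qe^{t\Delta}]\le\frac1{\cosh t}\Big(\frac p{1+\tau}+\frac q{1-\tau}\Big)=\sqrt{1-\frac{\tau^2}{\mu^2}}\cdot\frac{1+\rho}2.$$
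By (2), $(p-q)\mu\le1$, so $\mu\le\coth(\epsilon/2)<1/\tau$. The right side is therefore strictly less than
$$\sqrt{1-\tau^4}\cdot\frac{1+\rho}2=\sqrt\rho.$$
Chernoff's bound completes the proof, with $\rho_0$ the largest of these values over $i<m$. ■

**Proof of Theorem 4.1** Suppose that the optimal rule is told the true ranking except for the order within positions $k$ and $k+1$. It can do no better than follow the majority on this pair. Writing $S_n$ for a sum of $n$ independent fair signs, we get
$$1-\mathrm{OPT}(n)\ge\chi_n:=\frac12\sum_{j=0}^n\binom nj\min(p^jq^{n-j},q^jp^{n-j})=\frac{\rho^n}2\,\mathbb Ee^{-\epsilon|S_n|/2}\ge\frac{\rho^n}2e^{-\epsilon\sqrt n/2},\tag{11}$$
by Jensen's inequality. Theorem 4.2 gives $1-\mathrm{Borda}(2n)\le(m-1)\rho_0^{2n}$, and (a) follows.

For (b) we remove the factor $m-1$. Since $\varphi(\epsilon d)\ge d\varphi(\epsilon)\ge cd\theta$, Lemma 2.1 shows that $N$ voters tie or misorder a pair at distance $d$ with probability at most $e^{-cN\theta d}$. Let $d_0=\lceil1/c\rceil$. Borda count succeeds if it correctly orders all pairs of neighbors in $[k-d_0,k+d_0]$, and correctly compares $k$ with every alternative outside this window. Hence
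$$1-\mathrm{Borda}(N)\le2d_0\rho^{N/2}+2\sum_{d>d_0}e^{-cN\theta d}\le C\rho^{N/2}\tag{12}$$
when $N\theta\ge1$. The final bound is trivial otherwise.

Put $y=n\theta$ and $N=\lceil(2+\alpha)n\rceil$. We have $\epsilon/2=\operatorname{arccosh}e^\theta\le\theta+\sqrt{2\theta}$. So by (11) and (12),
$$\frac{1-\mathrm{Borda}(N)}{1-\mathrm{OPT}(n)}\le C\exp\Big(-\frac{\alpha y}2+\frac y{\sqrt n}+\sqrt{2y}\Big).$$
This is at most $1$ if $n\ge16/\alpha^2$ and $y$ is large in terms of $\alpha$. Finally, (11) gives $\delta_0\ge\frac12e^{-2y-\sqrt{2y}}$, which forces $y$ to be large when $\delta_0$ is small. ■

Next we show that the factor $2$ is tight, and that no choice of scores closes the gap.

**Theorem 4.5** *Fix $k$ and $\alpha\in(0,1)$. If $\gamma$ is close enough to $1$ and $m$ is large enough, then every scoring rule with $\lfloor(3/2-\alpha)n\rfloor$ voters succeeds with probability less than $\mathrm{OPT}(n)$ for all large $n$. If $\epsilon m$ is also large enough, the same holds for Borda count with $\lfloor(2-\alpha)n\rfloor$ voters.*

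**Proof** Following pairwise majorities shows that $1-\mathrm{OPT}(n)\le m^2\rho^n$. A scoring rule fails if the variables $X=s(\sigma(k))-s(\sigma(k+1))$ have a negative sum over the votes. By Cramér's theorem, with $N$ voters this has probability $(\inf_t\mathbb Ee^{-tX})^{N+o(N)}$.

By (F1), $\mathbb Ee^{-tX}=\mathbb E\,\omega(t|X|)$, where $\omega(x)=pe^{-x}+qe^x$. As $\omega''\ge\rho$, we have $\omega(x)\ge1-(p-q)x+\rho x^2/2$. Thus
$$\inf_t\mathbb Ee^{-tX}\ge1-\frac{(p-q)^2}{2\rho}\cdot\frac{(\mathbb E|X|)^2}{\mathbb EX^2}.$$
As $\gamma\to1$ and $m\to\infty$, the first fraction is $(1+o(1))\theta$. By (F4), the second is $(\frac23+o(1))\,\eta(s(Y))$, uniformly in $s$. So the error exponent of the rule is at most $(\frac23+o(1))\,\eta(s(Y))\,\theta$. It remains to recall that $\eta\le1$, and that $\eta(Y)\to3/4$ when also $\epsilon m\to\infty$. ■

## 5 Recovering the Top Tuple

**Objective 3** *Given $k\le m$, output the $k$ best alternatives in their true order.*

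A scoring rule now lists its selection in order of score. For $k=m$ the optimal rule is Kemeny's, so the next theorem includes the statement that Borda count with $2n$ voters eventually beats the Kemeny rule with $n$.

**Theorem 5.1** *Theorems 4.1 and 4.5 also hold under Objective 3.*

**Proof** Let $\ell=\min(k,m-1)$. Adding the first $\ell$ pairs of neighbors to the union bound in (12) gives $1-\mathrm{Borda}(N)\le C\ell\rho^{N/2}$.

Now tell the optimal rule everything except the orders within the first $\lceil\ell/2\rceil$ of the position pairs $\{1,2\},\{3,4\},\dots$. It must get all of these orders right. Their posterior distribution is a product, so it is optimal to follow the majority on each pair. By (F1) the resulting errors are independent, and therefore
$$\mathrm{OPT}(n)\le(1-\chi_n)^{\lceil\ell/2\rceil}.$$
If $\mathrm{OPT}(n)\ge1/2$, this gives $1-\mathrm{OPT}(n)\ge c\ell\chi_n$. The factor $\ell$ cancels in the ratio of the failure probabilities, and the proof of Theorem 4.1 goes through. The proof of Theorem 4.5 is unchanged. ■

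For this objective, [14] proposes the *scored tuples* method, which maximizes
$$\sum_{i=1}^k\ \sum_{b\notin\{a_1,\dots,a_i\}}n_{a_ib}$$
over tuples $(a_1,\dots,a_k)$ of distinct alternatives. It is Borda count at $k=1$ and the Kemeny rule at $k=m$. One might expect its loss to shrink steadily as $k$ grows, but it does not.

**Corollary 5.2** *Fix $\alpha\in(0,1)$. If $\gamma$ is close enough to $1$ and $\epsilon(m-k)$ is large enough, then the scored tuples method with $\lfloor(2-\alpha)n\rfloor$ voters succeeds with probability less than $\mathrm{OPT}(n)$ for all large $n$.*

**Proof** The tuple $(1,\dots,k-1,k+1)$ outscores $(1,\dots,k)$ exactly when $k+1$ has a higher Borda score than $k$ in the votes restricted to $\{k,\dots,m\}$. By (F1), the restricted votes follow the Mallows model on $m-k+1$ alternatives, of which these two are the best. The proof of Theorem 4.5 applies to this pair. ■

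## 6 Discussion

In the regimes we have analyzed, a laboratory that uses Borda count wastes at most a quarter of its voters when it wants a long shortlist, and at most half when it wants the exact winners with high confidence. In the first case it can recover the loss with one more pass over the ballots, without estimating the noise.

We have not determined the sharp constant for Objective 1 with bounded $k\ge2$, where we have only Proposition 3.5. Nor have we determined it for small electorates, or for Objectives 2 and 3 at moderate confidence. It would be interesting to know whether $2n+O(1)$ voters always suffice for Borda count to match the optimal rule with $n$, under all three objectives and with no limit taken.
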